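\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SH}{\Sigma_{\cH}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Ascent Property of Policy Gradients in Continuing Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement learning agent that cannot be reset computes policy gradients from wherever it happens to be, although its objective is the value function at the start. Paternain, Bazerque and Ribeiro addressed this mismatch for policies in a reproducing kernel Hilbert space with a narrow Gaussian kernel. Their main theorem asserts that, away from critical points, every later gradient is an ascent direction for the initial value function. We give a proof that consists of expanding one square. It uses no derivative of the reward, of the dynamics or of the $Q$-function, and it yields a stronger inequality, whose error term does not involve the norm of the policy. The original statement needs three corrections in its width condition, and it tacitly treats the starting distribution as a density. We show by example that none of these four points can be dispensed with. We also recover the originally claimed order in the kernel width, with a different constant.
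\end{abstract}

\section{Introduction}\label{sec_intro}

Policy gradient methods solve reinforcement learning problems by moving the policy along estimates of the gradient of the expected discounted return \cite{williams,sutton}. The policy may have finitely many parameters, or it may be an element of a reproducing kernel Hilbert space (RKHS) \cite{lever,offline}. In both cases the gradient is an average over the states visited from a prescribed start, so sampling it repeatedly calls for resets. An agent in a continuing task only has access to the gradient of the value function that starts from its current situation. One then needs to know whether this gradient improves the original objective.

Two kinds of answer are available. The first requires the two state distributions to be close. Calvo-Fullana, Chamon and Paternain \cite{safe} obtain a positive inner product between the gradients from the Cauchy--Schwarz inequality when the distributions are close in total variation. Related estimates for the mismatch between discounted and undiscounted distributions appear in \cite{wang}. The second kind of answer restricts the policy class. Paternain, Bazerque and Ribeiro \cite[Theorem 1]{source} assume only that the distributions are within a constant factor of each other, and take the policies in an RKHS with a sufficiently narrow Gaussian kernel. That theorem is our subject.\footnote{Numbering and constants refer to the October 2020 arXiv version \cite{source}. We have not compared them with those of the journal version \cite{journal}.}

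The proof in \cite{source} regards the kernel as an approximate Dirac delta. It applies a Gaussian smoothing estimate \cite{nesterov} twice, first to replace the inner product by a single integral and then to return to the norm of the gradient. For this the integrand of the policy gradient must be Lipschitz in the state, and most of the work goes into that fact \cite[Lemma 2 and Appendix B]{source}. It takes an integration by parts in the action, a Lipschitz estimate for the derivative of the $Q$-function through the multistep transition densities, and a modulus of continuity for functions in the RKHS.

Our proof (Theorem \ref{theo_main}) has none of these steps. We subtract from one state distribution a multiple of the other, and observe that the remaining inner product is a squared norm plus an error. The error is governed by the gap between an arithmetic and a geometric mean of the densities, so the integrand of the policy gradient only has to be bounded. The underlying algebra is that of the IMS localization formula for Schr\"odinger operators \cite{cfks}, a version of which for integral kernels is used in \cite{liebyau}. From \cite{source} we keep the factorization of the gradient and two elementary bounds, which we prove in Lemma \ref{lemma_bounds}. The only result that we quote is the policy gradient theorem.

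The theorem cannot be proved exactly as printed in \cite{source}. Its width condition lacks a square root and two factors, and its hypotheses are meaningful only when the starting distribution has a density. We prove it with the same conclusion after making these repairs. The proof is complete at the end of Section \ref{sec_ascent}. Section \ref{sec_width} serves only to compare the two statements: each repair is necessary (Proposition \ref{prop_necessary}), and the printed order in the kernel width can be kept by changing the constant (Proposition \ref{prop_second}).

\section{Problem Formulation}\label{sec_problem}

Consider a Markov decision process (MDP) with a compact state space $\cS\subset\R^n$ of Lebesgue measure $|\cS|$, action space $\R^p$, transition density $P(s'|s,a)$, measurable reward $r(s,a)$ and discount factor $\gamma\in(0,1)$. For a matrix $\SH\succ0$ define
\begin{equation}
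\kappa(s,s')=e^{-(s-s')^\top\SH^{-1}(s-s')/2},\quad Z=\sqrt{\det(2\pi\SH)}.
\end{equation}
Let $\cH$ be the RKHS of functions $\cS\to\R^p$ with kernel $\kappa I_p$. Thus, for all $u,v\in\R^p$,
\begin{equation}\label{eqn_reproducing}
\langle\kappa(s,\cdot)u,\kappa(s',\cdot)v\rangle_\cH=\kappa(s,s')\,u^\top v .
\end{equation}
Under the policy $h\in\cH$, the action at state $s$ is drawn from $\mathcal N(h(s),\Sigma)$, where $\Sigma\succ0$ is fixed.

Let $\mu_k$ be the distribution from which the agent starts its $k$-th iteration. It is held fixed when we differentiate with respect to $h$. The corresponding value function and discounted state distribution are
\begin{align}
U_k(h)&=\E\Big[\sum_{t=0}^\infty\gamma^t r(s_t,a_t)\,\Big|\,h,\ s_0\sim\mu_k\Big],\\
\rho_k&=(1-\gamma)\sum_{t=0}^\infty\gamma^t\mu_{k,t},\label{eqn_rho}
\end{align}
where $\mu_{k,t}$ is the distribution of $s_t$ when $s_0\sim\mu_k$. They are denoted by $U_{s_k}$ and $\rho_{s_k}$ in \cite{source}. The agent wants to maximize $U_0$, but at iteration $k$ it can only sample the gradient of $U_k$. We fix a policy $h$ and make the following assumptions.

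\begin{assumption}\label{as_reward}
The reward satisfies $|r(s,a)|\le B_r$ for all $s$ and $a$.
\end{assumption}

\begin{assumption}\label{as_density}
The densities $P(\cdot|s,a)$ and $\mu_k$ are $L_p$-Lipschitz on $\cS$. On the reachable set $\cS_0=\{s\in\cS:\rho_0(s)>0\}$ we have, for all $k\ge0$,
\begin{equation}\label{eqn_bounds}
0<\beta_\rho\le\rho_k(s)\le B_\rho .
\end{equation}
\end{assumption}

These are Assumptions 1 and 2 of \cite{source} with all conditions on derivatives removed and one convention made explicit. The notation of \cite{source} conditions on a single starting state. Read literally, this puts an atom in the term $t=0$ of \eqref{eqn_rho}, so $\rho_k$ is never a bounded density and the theorem is vacuous. The proof in \cite[Appendix B]{source} treats every term of \eqref{eqn_rho}, including the first, as an $L_p$-Lipschitz density, and we do the same. The convention holds automatically if $\mu_k$ is the distribution one transition after a given state.

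Write $Q(s,a)$ for the expected discounted return of $h$ given $s_0=s$ and $a_0=a$. With $\zeta\sim\mathcal N(0,I_p)$, define
\begin{equation}\label{eqn_D}
D(s)=\frac1{1-\gamma}\E\big[Q(s,h(s)+\Sigma^{1/2}\zeta)\,\Sigma^{-1/2}\zeta\big],
\end{equation}
and for integrable $f:\cS\to\R$ let
\begin{equation}\label{eqn_G}
G(f)=\int_\cS f(s)\,\kappa(s,\cdot)D(s)\,ds\in\cH .
\end{equation}
The policy gradient theorem \cite{sutton,lever}, in the form given in \cite[Proposition 1]{offline}, states that for bounded rewards
\begin{equation}\label{eqn_pg}
\nabla U_k(h)=G(\rho_k).
\end{equation}
As observed in \cite{source}, the linear map $G$ is the same for all $k$. Our $D$ includes the factor $1/(1-\gamma)$, which \cite{source} writes outside the integral.

\section{Later Gradients Ascend the Initial Value Function}\label{sec_ascent}

In view of \eqref{eqn_pg}, we have to compare the images of two densities under $G$. We need two facts about the MDP for this purpose.

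\begin{lemma}\label{lemma_bounds}
Under Assumptions \ref{as_reward} and \ref{as_density}, each $\rho_k$ is an $L_p$-Lipschitz probability density, and for all $s\in\cS$
\begin{equation}\label{eqn_BD}
\|D(s)\|\le B_D:=\frac{B_r\,\E\|\zeta\|}{(1-\gamma)^2\lambda_{\min}(\Sigma)^{1/2}} .
\end{equation}
\end{lemma}
\begin{proof}
We have $\mu_{k,0}=\mu_k$ and $\mu_{k,t}=\E[P(\cdot|s_{t-1},a_{t-1})]$ for $t\ge1$. So $\rho_k$ is an average of $L_p$-Lipschitz probability densities. The bound \eqref{eqn_BD} follows from \eqref{eqn_D} and $|Q|\le B_r/(1-\gamma)$.
\end{proof}

Next we say how narrow the kernel has to be. Set
\begin{equation}
c=\beta_\rho/B_\rho,\quad B=B_\rho B_D,\quad L=B_DL_p+B_\rho L_D .
\end{equation}
In \cite{source}, $L_D$ is a particular Lipschitz constant that grows with $\|h\|_\cH$. Here it may be any nonnegative number, including zero. The width condition of \cite{source}, with the corrections discussed in Section \ref{sec_width}, is
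\begin{equation}\label{eqn_condition}
\sqrt{np}\,(1+c)\,\|\SH\|^{1/2}ZLB|\cS|\le\frac{c\,\varepsilon}{2}.
\end{equation}
The main result is an inequality that holds for all widths and gives the ascent property under \eqref{eqn_condition}.

\begin{theorem}\label{theo_main}
Under Assumptions \ref{as_reward} and \ref{as_density}, for all $k\ge0$,
\begin{multline}\label{eqn_main}
\langle\nabla U_0(h),\nabla U_k(h)\rangle_\cH\\
\ge c\,\|\nabla U_0(h)\|_\cH^2-B_D^2L_pZ\sqrt{\tr\SH}.
\end{multline}
In particular, if $\varepsilon>0$ satisfies \eqref{eqn_condition} and $\|\nabla U_0(h)\|_\cH^2\ge\varepsilon$, then for all $k\ge0$
\begin{equation}\label{eqn_ascent}
\langle\nabla U_0(h),\nabla U_k(h)\rangle_\cH>\frac\varepsilon2\,\frac{\beta_\rho}{B_\rho}.
\end{equation}
\end{theorem}

\begin{proof}
Let $K(s,s')=\kappa(s,s')D(s)^\top D(s')$. Then $|K|\le B_D^2\kappa$, and \eqref{eqn_reproducing} gives
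\begin{equation}\label{eqn_gram}
\langle G(f),G(g)\rangle_\cH=\iint K(s,s')f(s)g(s')\,ds\,ds'.
\end{equation}
The function $q=\rho_k-c\rho_0$ is nonnegative, by \eqref{eqn_bounds} on $\cS_0$ and because $\rho_0=0$ elsewhere. Put
\[
x=\rho_0(s)q(s'),\qquad y=q(s)\rho_0(s').
\]
Expand $(\sqrt x-\sqrt y)^2=x+y-2\sqrt{xy}$ and apply \eqref{eqn_gram} to each of the three terms. This yields
\begin{multline}\label{eqn_identity}
\langle G(\rho_0),G(q)\rangle_\cH=\|G(\sqrt{\rho_0q})\|_\cH^2\\
+\frac12\iint K(s,s')\,(\sqrt x-\sqrt y)^2\,ds\,ds'.
\end{multline}
The first term on the right is nonnegative. For the second, use $(\sqrt x-\sqrt y)^2\le|x-y|$ and note that $c$ cancels in $x-y$:
\begin{align}
|x-y|&=\big|\rho_0(s)[\rho_k(s')-\rho_k(s)]\nonumber\\
&\qquad\quad-\rho_k(s)[\rho_0(s')-\rho_0(s)]\big|\nonumber\\
&\le L_p\,[\rho_0(s)+\rho_k(s)]\,\|s-s'\|.\label{eqn_gap}
\end{align}
On $\R^n$, the function $\kappa(s,\cdot)/Z$ is the density of $\mathcal N(s,\SH)$. Hence $\int_\cS\kappa(s,s')\|s-s'\|\,ds'\le Z\sqrt{\tr\SH}$ by Jensen's inequality. Since $\rho_0+\rho_k$ integrates to $2$, we obtain
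\[
\langle G(\rho_0),G(q)\rangle_\cH\ge-B_D^2L_pZ\sqrt{\tr\SH}.
\]
This is \eqref{eqn_main}, because $G(q)=\nabla U_k(h)-c\nabla U_0(h)$.

For the last claim, $B_\rho|\cS|\ge\int\rho_0=1$ gives $B_D\le B|\cS|$. Also $B_DL_p\le L$ and $\tr\SH\le n\|\SH\|$. Therefore \eqref{eqn_condition} implies
\[
B_D^2L_pZ\sqrt{\tr\SH}\le\frac{c\,\varepsilon}{2(1+c)}<\frac{c\,\varepsilon}2,
\]
and \eqref{eqn_ascent} follows from \eqref{eqn_main}.
\end{proof}

The proof never compares the values of $D$ at two different states. For this reason the reward may be discontinuous, and $\|h\|_\cH$ does not appear in \eqref{eqn_main}. If \eqref{eqn_bounds} holds for all policies, as is assumed in \cite{source}, then the single condition $B_D^2L_pZ\sqrt{\tr\SH}<c\,\varepsilon/2$ serves for all of them. In \cite{source}, keeping the width condition valid as the policy changes takes a further hypothesis on policies of large norm \cite[Assumption 3 and Lemma 4]{source}.

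\section{Analysis of the Width Condition}\label{sec_width}

The condition printed in \cite{source} is obtained from \eqref{eqn_condition} by three changes.
\begin{enumerate}
\item[(i)] Replace $\|\SH\|^{1/2}$ by $\|\SH\|$. The smoothing estimate used there, \cite[Theorem 1]{nesterov}, is linear in the standard deviation, but it is applied with the variance.
\item[(ii)] Remove $\lambda_{\min}(\Sigma)^{-1/2}$ from $B_D$. This factor is lost there in the change of variables from $a$ to $\zeta$.
\item[(iii)] Remove one factor $(1-\gamma)^{-1}$ from $B_D$. The prefactor of the gradient is dropped there when the inner product is written as a double integral.
\end{enumerate}
Indeed, since $\E\|\zeta\|=\sqrt2\,\Gamma(\frac{p+1}2)/\Gamma(\frac p2)$, changes (ii) and (iii) turn \eqref{eqn_BD} into the constant $B_D$ of \cite{source}. One might also try to avoid the density convention of Section \ref{sec_problem} by a fourth change.
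\begin{enumerate}
\item[(iv)] Let the $\mu_k$ be point masses, and impose \eqref{eqn_bounds} only on the absolutely continuous part of $\rho_k$.
\end{enumerate}
None of these changes is admissible, whatever the method of proof.

\begin{proposition}\label{prop_necessary}
The second claim of Theorem \ref{theo_main} becomes false after any one of the changes (i)--(iv), and also after (i)--(iii) together. This remains so if the smoothness hypotheses of \cite{source} are imposed, \eqref{eqn_bounds} is required for all policies, and $L_D$ takes its value in \cite{source}.
\end{proposition}
\begin{proof}
The counterexample is in Appendix \ref{app_necessary}.
\end{proof}

The printed condition suggests that it is enough for $Z\|\SH\|$ to be small compared with $\varepsilon$, which for narrow kernels is less demanding than \eqref{eqn_condition}. With a suitable constant this is true, and it follows from the same identity \eqref{eqn_identity}.

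\begin{proposition}\label{prop_second}
The second claim of Theorem \ref{theo_main} also holds with \eqref{eqn_condition} replaced by
\begin{equation}\label{eqn_second}
\frac{2B_\rho B_D^2L_p^2}{\beta_\rho^2}\,Z\tr\SH<\frac{c\,\varepsilon}4 .
\end{equation}
\end{proposition}
\begin{proof}
The argument is in Appendix \ref{app_second}.
\end{proof}

\section{Conclusion}
We have derived the ascent property of \cite{source}, with its constants corrected, from a single identity. Apart from a multiple of the squared norm of the initial gradient, the inner product of two policy gradients is a squared norm plus an error controlled by the variation of the state densities across the width of the kernel. The argument needs a bounded reward and comparable Lipschitz densities, and its error bound does not depend on the norm of the policy. We have not revisited the convergence analysis of the online algorithm in \cite{source}. By Proposition \ref{prop_necessary}, an application to that algorithm must account for the atom at the starting state.

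\appendices

\section{Proof of Proposition \ref{prop_necessary}}\label{app_necessary}

\emph{The MDP.} Let $n=2$ and $p=1$, and take $\ell,\sigma,\delta\in(0,1/2]$. Set $\Sigma=\sigma^2$, $\gamma=1/(1+\delta)$ and $T=1/(1-\gamma)$, so that $\gamma T=1/\delta$. With $Y=[0,\delta]\cup[1+\delta,2]$, the state space is the union of two sides of area $\ell^2$,
\[
\cS_+=\ell\,([1,2]\times Y),\qquad\cS_-=\ell\,([-2,-1]\times Y).
\]
The reward is $\chi(s)=\pm1$ on $\cS_\pm$. Call a state a gate if its second coordinate is at most $\ell\delta$. At a gate the agent keeps its side with probability $\frac12+\frac14\sin(a/\sigma)$ and changes side otherwise. At any other state it keeps its side. The next state is uniform on the side so chosen. Let $\mu_0$ be uniform on $\cS_+$, and let $\mu_k$ be uniform on $\cS_-$ for $k\ge1$.

\emph{The hypotheses.} Under any policy the side is a Markov chain. Its probabilities $u$ of leaving the starting side and $v$ of returning to it lie in $[\delta/4,3\delta/4]$. The discounted mass $m$ of the other side solves $m=\gamma[u(1-m)+(1-v)m]$, so
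\[
m=\frac{u}{\delta+u+v}\in\Big[\frac18,\frac38\Big].
\]
Hence \eqref{eqn_bounds} holds for all policies with $B_\rho=\ell^{-2}$ and $c=1/8$.

The smoothness hypotheses of \cite{source} are that $r$ has bounded first and second derivatives, with $\|\partial r/\partial s\|\le L_{rs}$, and that $\partial P(s'|s,a)/\partial a$ is Lipschitz in $a$ and $L_{ps}$-Lipschitz in $s$. Here $\cS$ consists of four rectangles at mutual distance at least $\ell$. The reward and the transition density are smooth in $a$ with bounded derivatives, and are constant on each rectangle in each state variable. So all hypotheses hold, with $B_r=1$, $L_{rs}=1/\ell$, $L_p=\ell^{-3}$ and $L_{ps}=1/(2\sigma\ell^3)$.

From now on let $h=0$. At this policy the constant of \cite[Lemma 2]{source} is
\[
L_D=L_{rs}+TB_rL_{ps}|\cS|\le\frac{2T}{\sigma\ell}.
\]

\emph{The gradients.} Now $u=v=\delta/2$ and $m=1/4$, so a uniform start on $\cS_\pm$ has value $\pm T/2$. At a gate,
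\[
Q(s,a)=\chi(s)\Big[1+\frac{\sin(a/\sigma)}{4\delta}\Big],\quad
D(s)=\frac{Te^{-1/2}}{4\delta\sigma}\chi(s),
\]
where we used $\E[\zeta\sin\zeta]=e^{-1/2}$. At other states $Q$ does not depend on $a$, and $D=0$. Let $d=Te^{-1/2}/(16\sigma)$. The integrals of $D\rho_0$ over the gates of $\cS_+$ and of $\cS_-$ are $3d$ and $-d$. Those of $D\rho_1$ are $d$ and $-3d$.

Choose $\SH=\ell^2\diag(32,2\delta^2)$. Then $e^{-1/2}\le\kappa(s,s')\le1$ for any two gates. With $\varepsilon=(10e^{-1/2}-6)d^2>0$, formula \eqref{eqn_gram} gives
\[
\|\nabla U_0(0)\|_\cH^2\ge\varepsilon,\qquad
\langle\nabla U_0(0),\nabla U_1(0)\rangle_\cH\le-\varepsilon .
\]
Thus \eqref{eqn_ascent} fails for every choice of $\ell$, $\sigma$ and $\delta$.

\emph{Changes (i)--(iii).} It remains to satisfy the modified conditions. The right side of \eqref{eqn_condition} is a positive absolute constant times $T^2/\sigma^2$. Suppose that the left side is formed with $\|\SH\|^\theta$ in place of $\|\SH\|^{1/2}$ and with $b$ in place of $B_D$. Since $Z=16\pi\ell^2\delta$, it is at most an absolute constant times
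\[
\ell^{2\theta-1}\,\delta\,b\,(b+T/\sigma).
\]
Under (i), alone or with (ii) and (iii), we have $\theta=1$ and $b$ does not depend on $\ell$, so the condition holds for small $\ell$. Under (ii) we have $\theta=1/2$ and $b\le T^2$, so it holds for fixed $\delta$ and small $\sigma$. Under (iii) we have $\theta=1/2$ and $b\le T/\sigma$, so it holds for small $\delta$.

\emph{Change (iv).} Fix $\ell,\sigma,\delta$ and start from two distinct gates $z_0$ and $z_1$. Then $\rho_k$ consists of an atom of mass $1-\gamma$ at $z_k$ and $\gamma$ times a mixture of the two densities considered above. The latter part satisfies \eqref{eqn_bounds} with $c=\gamma/8$ for every policy and every starting state. Formulas \eqref{eqn_pg} and \eqref{eqn_gram} hold with integrals against these measures.

Take $\SH=w^2I_2$ and let $w\to0$. The left side of \eqref{eqn_condition} tends to zero, and $\kappa$ tends pointwise to the indicator of the diagonal. By dominated convergence,
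\begin{align*}
\|\nabla U_0(0)\|_\cH^2&\to(1-\gamma)^2D(z_0)^2>0,\\
\langle\nabla U_0(0),\nabla U_1(0)\rangle_\cH&\to0 .
\end{align*}
With $\varepsilon$ equal to half of the first limit, the claim fails for small $w$. \hfill$\square$

\section{Proof of Proposition \ref{prop_second}}\label{app_second}

Repeat the proof of Theorem \ref{theo_main} with $q=\rho_k-\frac34c\rho_0$. This function is nonnegative, and it is at least $\beta_\rho/4$ on $\cS_0$. Both \eqref{eqn_identity} and \eqref{eqn_gap} are unchanged. We claim that
\begin{equation}\label{eqn_gap2}
(\sqrt x-\sqrt y)^2\le\frac{2B_\rho L_p\|s-s'\|}{\beta_\rho^2}\,|x-y| .
\end{equation}
If $s,s'\in\cS_0$, then $x,y\ge\beta_\rho^2/4$. The left side, which equals $(x-y)^2/(\sqrt x+\sqrt y)^2$, is then at most $(x-y)^2/\beta_\rho^2$, and \eqref{eqn_gap} gives the claim. If exactly one of the two points is in $\cS_0$, then $\beta_\rho\le|\rho_0(s)-\rho_0(s')|\le L_p\|s-s'\|$, so the fraction in \eqref{eqn_gap2} is at least one. If neither is, then $x=y=0$.

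Insert \eqref{eqn_gap2} and \eqref{eqn_gap} in \eqref{eqn_identity}, and use the bound $\int_\cS\kappa(s,s')\|s-s'\|^2ds'\le Z\tr\SH$. The result is
\begin{multline*}
\langle\nabla U_0(h),\nabla U_k(h)\rangle_\cH\\
\ge\frac{3c}4\|\nabla U_0(h)\|_\cH^2-\frac{2B_\rho B_D^2L_p^2}{\beta_\rho^2}\,Z\tr\SH .
\end{multline*}
If \eqref{eqn_second} holds and $\|\nabla U_0(h)\|_\cH^2\ge\varepsilon$, the right side exceeds $c\,\varepsilon/2$. \hfill$\square$

\end{document}
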